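# A Central Limit Theorem for Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sula and Gastpar showed that Wyner's common information of a pair of real random variables is at least that of the Gaussian pair with the same covariance, minus the relative entropy between the two. We ask whether relative entropy also controls common information from above. For a single pair it does not: common information can be infinite arbitrarily close to the Gaussian. For normalized sums of independent pairs with a common covariance, correlation $0<|\rho|<1$ and small enough weights, we prove an upper bound that is linear in the relative entropies of the summands. We also prove that, for i.i.d. pairs with finite variances and finite joint differential entropy, the common information of the sum converges to the Gaussian value. If $\rho\neq0$, the first nonzero cumulant beyond the second has order $k$, and $2k-2$ moments are finite, we find the exact coefficient of the correction $n^{-(k-2)}$. It can have either sign.

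## I. Introduction

Correlated observations are often modeled as Gaussian because they accumulate many small independent contributions. It is then natural to ask which measures of dependence are correctly predicted by the Gaussian model. We study this question for Wyner's common information [1],
$$C(X;Y)=\inf_{W:\,X-W-Y} I(X,Y;W).$$
This quantity governs the common rate in the Gray–Wyner network and the shared randomness needed for distributed simulation; see [2] for a survey. For a Gaussian pair with correlation coefficient $\rho$ it equals [3]
$$C_\rho=\frac12\log\frac{1+|\rho|}{1-|\rho|}.$$
It is also known for a common signal observed in Gaussian noises [4]. For a general pair $Z=(X,Y)$, Sula and Gastpar [5] proved
$$C(Z)\ge C_\rho-D(Z),\tag{1}$$
where $D(Z)$ is the relative entropy from the Gaussian law with the same mean and covariance. In the other direction, Li and El Gamal [6] showed that for log-concave pairs the common information exceeds the mutual information by at most 24 bits. A local version of common information, for nearly independent variables on finite alphabets, appears in [7].

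Together with the entropic central limit theorem [8], [9], the bound (1) shows that a long sum has asymptotically at least the Gaussian common information. To our knowledge, no matching upper bound was known. The difficulty is that $W$ must make the pair exactly conditionally independent, so no part of the density can be neglected.

In this paper, we reverse (1) for sums, up to a constant factor, and obtain a central limit theorem. Under moment assumptions and for $\rho\ne0$, we then determine the gap in (1) to leading order. The upper bounds perturb the optimal Gaussian auxiliary variable and decompose the leftover density separately. The lower bound uses test functions, in the spirit of Witsenhausen's duality [10]. We evaluate the results for two families considered in [5], the "Gaussian channel" and Laplace distributions.

Our notation is as follows. Logarithms are natural, and $C(Z)=C(X;Y)$. A pair is *standardized* if it has mean zero and covariance $K_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. For i.i.d. pairs we put $S_n=n^{-1/2}(Z_1+\dots+Z_n)$. The standard normal density is $\varphi$, and $\mathrm{He}_j$ are its monic Hermite polynomials. The variables $N,N_1,N_2$ are standard normal and independent of everything else.

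## II. Main Result

Our first theorem reverses (1) for sums in which no term has a large weight.

**Theorem 1.** *Let $0<|\rho|<1$. There are constants $\tau_\rho>0$ and $c_\rho<\infty$, depending only on $\rho$, with the following property. Let $Z_1,\dots,Z_n$ be independent standardized pairs with correlation $\rho$. Let $S=\sum_i\tau_iZ_i$, where $0<\tau_i\le\tau_\rho$ and $\sum_i\tau_i^2=1$. Then*
$$-\sum_i\tau_i^2D(Z_i)\;\le\; C(S)-C_\rho\;\le\; c_\rho\sum_i\tau_i^2D(Z_i).$$

The left inequality is a direct consequence of (1); the right one is new. The summands need not be identically distributed, and they need not have finite common information.

**Theorem 2.** *Let $Z_1,Z_2,\dots$ be i.i.d. standardized pairs with $|\rho|<1$. If $D(S_n)<\infty$ for some $n$, then $C(S_n)\to C_\rho$.*

To state the rate, let $0<\rho<1$; for negative $\rho$, replace $Y$ by $-Y$. Let $k\ge3$ be the lowest order, beyond the second, at which $Z$ has a nonzero cumulant. Put
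$$\kappa(t_1,t_2)=\frac1{k!}\,\mathrm{cum}_k(t_1X+t_2Y),\qquad \omega_j=\frac{j!\,(k-j)!}{(1-\rho)^j\rho^{k-j}}.$$
Define
$$Q=\min\ \frac12\sum_{j=1}^k\omega_ja_j^2+\frac12\sum_{j=2}^k\omega_jb_j^2,\tag{2}$$
where the minimum is over all real coefficients satisfying
$$\kappa(t_1,t_2)=\sum_{j=0}^ka_j\,t_1^j(t_1+t_2)^{k-j}+\sum_{j=2}^kb_j\,t_2^j(t_1+t_2)^{k-j}.\tag{3}$$
Such coefficients exist, because the polynomials in the first sum form a basis of the forms of degree $k$. Finally, write $\kappa(K_\rho^{-1/2}t)=\sum_jc_jt_1^jt_2^{k-j}$ and put
$$J=\frac12\sum_{j=0}^k j!\,(k-j)!\,c_j^2 .$$

**Theorem 3.** *In the setting of Theorem 2, let $0<\rho<1$, let $k$ be as above, and assume $\mathbb E|Z|^{2k-2}<\infty$. Then*
$$C(S_n)=C_\rho+\frac{Q-J}{n^{k-2}}+o\big(n^{-(k-2)}\big).$$

The term $J$ is the known leading coefficient of $D(S_n)$ [9]. Thus $Q$ is the leading coefficient of the gap in (1). The proofs are in Sections V and VI.

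*Remark 1.* Summation is essential. For every $|\rho|<1$ and $0<\varepsilon<1$, there is a standardized pair with Gaussian marginals and $C(Z)=\infty$ whose density lies between $1-\varepsilon$ and $1+\varepsilon$ times the $\mathcal N(0,K_\rho)$ density. In particular $D(Z)\le\varepsilon^2$. The construction is in the Appendix.

*Remark 2.* For $k=3$, substitute $t=(\frac12+x,\frac12-x)$ in (3). Apart from fixing $a_0$, the constraint becomes
$$\begin{aligned}a_3-b_3&=\tfrac16\mathbb E[(X-Y)^3],\\ a_2+b_2+\tfrac32(a_3+b_3)&=\tfrac14\mathbb E[(X-Y)^2(X+Y)],\\ a_1+a_2-b_2&=\tfrac12\mathbb E[XY(X-Y)].\end{aligned}$$
The minimization separates in the variables $a_1$ and $a_j\pm b_j$, and gives
$$Q=\frac{\mathbb E[(X-Y)^3]^2}{24(1-\rho)^3}+\frac{\mathbb E[(X-Y)^2(X+Y)]^2}{8(1-\rho)^2(3+\rho)}+\frac{\mathbb E[XY(X-Y)]^2}{4\rho(1-\rho)(2-\rho)}.$$

*Remark 3.* Theorems 1 and 3 fail at $\rho=0$. For any pair, conditioning on $W$ and using the Pinsker and Cauchy–Schwarz inequalities gives
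$$\big|\mathbb Ee^{i(t_1X+t_2Y)}-\mathbb Ee^{it_1X}\,\mathbb Ee^{it_2Y}\big|\le2C(X;Y).$$
Take $\rho=0$, $D(Z)<\infty$, $\mathbb E|Z|^4<\infty$ and $\mathbb E[X^2Y]\ne0$. For $S_n$ and a suitable $t$, the left side has order $n^{-1/2}$, whereas $D(S_n)=O(1/n)$ by [9].

## III. Additive "Gaussian Channel" Distributions

By (2) and (3), we have $Q=0$ if and only if $\kappa$ is a multiple of $(t_1+t_2)^k$. Under the assumptions of Theorem 3, this is therefore the exact condition for (1) to be tight to order $n^{-(k-2)}$.

The condition holds when $Z$ is the sum of a common signal $(U,U)$ and an independent Gaussian pair. If the Gaussian pair has equal variances and nonnegative correlation, then (1) is an equality for every $n$ [4], [5]. Theorem 3 shows that asymptotic tightness only requires the cumulants of order $k$ to have this form. For all such sources, $C(S_n)$ approaches $C_\rho$ from below.

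## IV. Laplace Distributions

Let $Z$ be bivariate Laplace, with characteristic function $(1+\frac12t^TK_\rho t)^{-1}$ and $0<\rho<1$. Then $k=4$ and $\kappa(t)=\frac18(t^TK_\rho t)^2$, so $J=\frac12$.

The minimizer in (2) is unique, so symmetry gives $a_1=0$ and $a_j=b_j$ for $j\ge2$. On the line $t_1+t_2=1$, put $p=t_1t_2$. Then (3) reads
$$\tfrac18\big(1-2(1-\rho)p\big)^2=a_0+a_2(1-2p)+a_3(1-3p)+a_4(1-4p+2p^2).$$
Hence $a_4=(1-\rho)^2/4$ and $2a_2+3a_3=(1-\rho)(2\rho-1)/2$. Minimizing gives $Q=\frac32+\frac{(2\rho-1)^2}{2\rho(3-\rho)}$, and therefore
$$C(S_n)=C_\rho+\left(1+\frac{(2\rho-1)^2}{2\rho(3-\rho)}\right)\frac1{n^2}+o(n^{-2}).$$
Here the common information approaches $C_\rho$ from above, while the bound (1) equals $C_\rho-\frac1{2n^2}+o(n^{-2})$.

## V. Proof of Theorems 1 and 2

### A. Preliminary

We use the following two-dimensional case of the entropic central limit theorem.

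**Theorem 4** ([9, Theorems 5.1 and 6.1]). *Under the assumptions of Theorem 2, $D(S_n)\to0$. If moreover $k$ is the first order beyond the second with a nonzero cumulant and $\mathbb E|Z|^{2k-2}<\infty$, then $D(S_n)=(J+o(1))n^{-(k-2)}$.*

We also use the Shannon–Stam inequality [11]. For independent pairs with a common covariance and $\sum\tau_i^2=1$, it says that
$$D\Big(\sum\tau_iZ_i\Big)\le\sum\tau_i^2D(Z_i).\tag{4}$$

From now on we take $\rho\ge0$ and divide all pairs by $\sqrt{1-\rho}$. This changes neither $C$ nor $D$. The covariance becomes
$$K=\begin{pmatrix}1+s&s\\ s&1+s\end{pmatrix}\succeq I,\qquad s=\frac{\rho}{1-\rho}.$$
Let $G=(V+\xi,V+\eta)$, where $V\sim\mathcal N(0,s)$ and $\xi,\eta\sim\mathcal N(0,1)$ are independent. Let $\gamma$ be the density of $G$. The norms $\|\cdot\|_p$ refer to the law of $(V,G)$.

Let $\alpha,\beta$ be probability densities on $\mathbb R$ with means $u_1,u_2$ and finite variances. Define the *cost* of their product by
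$$\ell(\alpha,\beta)=\log2\pi+\frac12\iint(x-y)^2\alpha(x)\beta(y)\,dx\,dy-h(\alpha)-h(\beta).$$
Expanding the square gives, for every $v\in\mathbb R$,
$$\ell(\alpha,\beta)=D(\alpha\|\mathcal N(v,1))+D(\beta\|\mathcal N(v,1))-(u_1-v)(u_2-v),\tag{5}$$
$$\ell(\alpha,\beta)=D(\alpha\|\mathcal N(u_1,1))+D(\beta\|\mathcal N(u_2,1))+\tfrac12(u_1-u_2)^2.\tag{6}$$
For a finite measure $\mu$ on $\mathbb R^2$ with finite second moments, define
$$\Delta(\mu)=\inf\left\{\int\ell(\alpha_w,\beta_w)\,\Pi(dw):\ \mu=\int\alpha_w\otimes\beta_w\,\Pi(dw),\ \Pi\ge0\right\}.$$
The functional $\Delta$ is nonnegative, positively homogeneous and subadditive. We also apply it to densities and to random pairs.

Suppose that $S$ has covariance $K$ and $D(S)<\infty$. The difference of its coordinates has variance 2. So, if $S$ is centered, an auxiliary variable $W$ has cost $\log(2\pi e)-h(S|W)$. Since $h(S)=\log(2\pi e)+C_\rho-D(S)$, we get
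$$\Delta(S)=C(S)-C_\rho+D(S).\tag{7}$$
Thus $\Delta$ is the gap in (1), and we may bound it by splitting a density into nonnegative pieces.

Call positive weights $\tau_1,\dots,\tau_m$ *balanced* if $\sum\tau_i^2=1$ and $\frac1{2m}\le\tau_i^2\le\frac2m$ for all $i$.

**Lemma 1.** *Let $Z_1,\dots,Z_m$, $m\ge2$, be any independent pairs with finite second moments. Let $\mu$ be the law of $S=\sum\tau_iZ_i$ with balanced weights, and put $c=\log(4\pi m)$.*

*(a) We have $\Delta(\mu)\le c+\mathbb E|S|^2+D(Z_1\|G)+D(Z_2\|G)$.*

*(b) If $Z_1,Z_2$ have densities at most $M\gamma$, and $E$ is a product set with $\mu(E)=t$, then*
$$\Delta(\mu1_E)\le\int_E(c+|z|^2)\,d\mu+t\log(M^2/t).$$

*Proof.* Take $W=(Y_1,X_2,Z_3,\dots,Z_m)$, and take $E=\mathbb R^2$ in (a). Let $\mathbb P_E$ be the law of the summands conditioned on $S\in E$. Given $W$, the coordinates of $S$ are affine functions of $X_1$ and of $Y_2$, respectively. Since $E$ is a product set, they remain conditionally independent under $\mathbb P_E$.

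Let $\mathbb P_0$ be the unconditioned law with $Z_1,Z_2$ replaced by independent copies of $G$. Under $\mathbb P_0$, the conditional density of $(X_1,Y_2)$ given $W$ is at most 1. The chain rule therefore gives $-h(X_1,Y_2|W)\le D(\mathbb P_E\|\mathbb P_0)$ under $\mathbb P_E$. Hence
$$-h(S|W)\le\log(2m)+D(\mathbb P_E\|\mathbb P_0).$$
This divergence equals $D(Z_1\|G)+D(Z_2\|G)$ in (a), and is at most $\log(M^2/t)$ in (b). Finally, $\frac12(x-y)^2\le|z|^2$. ∎

The next lemma treats small pieces on a square. Part (a) is a simple form of the dyadic decomposition of [6].

**Lemma 2.** *Let $\mathcal B=[-R,R]^2$ with $R\ge1$. The following hold with absolute implied constants.*

*(a) If $g\ge0$ is Lipschitz on $\mathcal B$ and $j\ge1$ is an integer, then*
$$\Delta(g1_{\mathcal B})\lesssim(R^2+j)\Big(\int_{\mathcal B}g+\mathrm{Lip}(g)R^32^{-j}\Big).$$

*(b) If $f(z)=\int e^{it\cdot z}\nu(dt)$ is real and the complex measure $\nu$ has total variation at most $\nu_0$, then $\Delta((2\nu_0+f)1_{\mathcal B})\lesssim R^4\nu_0$.*

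*Proof.* (a) Split $\mathcal B$ into $4^i$ equal squares, and let $g_i$ equal the infimum of $g$ on each square. The uniform law on such a square has cost $O(R^2+i)$. Now $g=g_j+\sum_{i\ge j}(g_{i+1}-g_i)$, all terms are nonnegative, and $\int(g_{i+1}-g_i)\lesssim\mathrm{Lip}(g)R^32^{-i}$. Summing the costs gives the claim.

(b) Write $f(z)=\int\cos(t\cdot z+\phi(t))\,|\nu|(dt)$. If $\Theta$ is uniform on $[0,2\pi]$, then
$$1+\tfrac12\cos(t\cdot z+\phi)=\mathbb E\big[(1+\cos(t_1x+\Theta))(1+\cos(t_2y+\phi-\Theta))\big].$$
So $2\nu_0+f$ is a mixture, of total weight $2\nu_0$, of product functions with values in $[0,4]$. Such a function has some mass $w\le16R^2$ on $\mathcal B$. Its contribution to the cost is at most $w(\log2\pi+2R^2)+w\log(4/w)\lesssim R^4$. ∎

### B. Gaussian conditional expectations

All entire functions below are real at real points. For such a function on $\mathbb C^2$ or $\mathbb C^3$, put
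$$\|g\|_{(b)}=\sup_\zeta|g(\zeta)|\,e^{-b|\zeta|^2/m}.$$
Clearly $\|gg'\|_{(b+b')}\le\|g\|_{(b)}\|g'\|_{(b')}$.

Let $G_1,\dots,G_m$ be independent copies of $G$. For balanced weights, real functions $f_i$ and $I\subseteq[m]=\{1,\dots,m\}$, define
$$L_I(z)=\mathbb E\Big[\prod_{i\in I}f_i(G_i)\ \Big|\ \sum_j\tau_jG_j=z\Big].$$
When $\rho>0$, put $\lambda=s/(1+2s)\in(0,\frac12)$. Given $G=(x,y)$, the law of $V$ is $\mathcal N(\lambda(x+y),\lambda)$. Define
$$Pg(x,y)=\mathbb E\,g\big(\lambda(x+y)+\sqrt\lambda N,\,x,\,y\big),\qquad Tg(v,x)=\mathbb E\,g\Big(x,\ \frac{v+i\sqrt\lambda N}{\lambda}-x\Big).$$
The operator $P$ is conditional expectation given $G$. The operator $T$ will be a right inverse of $P$ whose values do not depend on $y$.

**Lemma 3.** *(a) If $m\ge12$ and $|I|\le3$, then $L_I$ is entire and $\|L_I\|_{(42)}\le2\prod_{i\in I}\|f_i\|_{3/2}$, provided these norms are finite.*

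*(b) Let $\rho>0$. There is $\chi=\chi(\rho)\ge1$ such that, whenever $b/m$ is small enough in terms of $\rho$ and $\|g\|_{(b)}<\infty$,*
$$\|Pg\|_{(\chi b)}\le2\|g\|_{(b)},\qquad\|Tg\|_{(\chi b)}\le2\|g\|_{(b)},\qquad PTg=g,\qquad\|g\|_{12}\le2\|g\|_{(b)}.$$

*Proof.* (a) Put $t=\sum_{i\in I}\tau_i^2\le6/m\le\frac12$ and $U=\sum_{i\in I}\tau_iG_i$. Write $\langle z,w\rangle=z^TK^{-1}w$. Bayes' rule gives $L_I(z)=\mathbb E[\mathcal M_z\prod_{i\in I}f_i(G_i)]$, where
$$\mathcal M_z=\frac1{1-t}\exp\frac{2\langle z,U\rangle-t\langle z,z\rangle-\langle U,U\rangle}{2(1-t)}.$$
For complex $z$ we have $|\mathcal M_z|\le2\exp\big(t|z|^2+\langle\operatorname{Re}z,U\rangle/(1-t)\big)$. Since $U\sim\mathcal N(0,tK)$, the $L^3$ norm of $\mathcal M_z$ is at most $2e^{7t|z|^2}$. Hölder's inequality gives the bound and justifies analyticity under the expectation.

(b) In the definitions of $Pg(\zeta)$ and $Tg(\zeta)$, the argument of $g$ has squared norm at most $\chi(|\zeta|^2+N^2)$ for a suitable $\chi$. The three inequalities follow by Gaussian integration. Moreover,
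$$PTg(x,y)=\mathbb E\,g\big(x,\,y+(N_1+iN_2)/\sqrt\lambda\big)=g(x,y)$$
by the mean value property. ∎

We now fix the parameters. Put $b_0=42\chi$, $b_1=6\chi^3b_0$ and $\Lambda=16(1+s)$, with $\chi=1$ if $\rho=0$. Fix an integer $m=m(\rho)\ge160\,b_1\Lambda$. When $\rho>0$, take it large enough that Lemma 3(b) holds for all $b\le b_1$. Put $a=1/(10m)$. Unless stated otherwise, implied constants depend only on $\rho$.

For small $\delta>0$, let $R=\sqrt{\Lambda\log(1/\delta)}$ and $\mathcal B=[-R,R]^2$. Then
$$\mathbb P(G\notin\mathcal B)\le4\delta^8,\qquad\gamma\gtrsim\delta^\Lambda\ \text{ on }\mathcal B,\tag{8}$$
$$|g(\zeta)|\le\delta^{-0.1}\|g\|_{(b_1)}\quad\text{for }|\zeta|\le4R.\tag{9}$$

### C. The cost of the remainder

In this subsection and the next, $S=\sum_{i=1}^m\tau_iZ_i$ has balanced weights. The $Z_i$ are independent and centered, with covariance $K$ and densities $p_i=u_i\gamma$. The density of $S$ is $p$. Put $\psi(u)=u\log u-u+1$ and
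$$\delta^2=\sum_iD(Z_i)=\sum_i\int\psi(u_i)\gamma,\qquad\Gamma=\sum_i\int_{u_i>2}\psi(u_i)\gamma\le\delta^2 .$$
We assume that $\delta$ is positive and sufficiently small. Truncate the densities by setting
$$f_i=\min(u_i,\delta^{-a})-1,\qquad\tilde p_i=(1+f_i)\gamma\le p_i .$$
We have $(u-1)^2\lesssim\psi(u)$ for $u\le2$, and $u\lesssim u\log u\lesssim\psi(u)$ for $u\ge2$. Hence
$$\|f_i1_{u_i\le2}\|_2\lesssim\delta,\qquad\|f_i1_{u_i>2}\|_{3/2}\lesssim(\delta^{2-a/2})^{2/3}\le\delta^{5/4}.\tag{10}$$
In particular $\|f_i\|_{3/2}\lesssim\delta$.

The set $\{u_i>\delta^{-a}\}$ has Gaussian measure $O(\delta^{2+a})$. On this set use Young's inequality $t|z|^2u\le u\log u+e^{t|z|^2}$, with $t>0$ small in terms of $a$ and $\rho$. Applying Hölder's inequality to the exponential term gives
$$\int(1+|z|^2)(p_i-\tilde p_i)\lesssim\Gamma+\delta^{2+a/2}.\tag{11}$$

Let $\mu$ be the density of the image of $\tilde p_1\otimes\dots\otimes\tilde p_m$ under the weighted sum. Then $\mu=\gamma\sum_{I\subseteq[m]}L_I$. Put
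$$L=\sum_{1\le|I|\le2}L_I,\qquad\text{so that }\ \|L\|_{(42)}\lesssim\delta.\tag{12}$$
For $|I|\ge3$, bound all but three of the factors $|f_i|$ by $\delta^{-a}$, and apply Lemma 3(a) to the absolute values of the other three. Since $am=0.1$, inequality (9) yields
$$|\mu/\gamma-1-L|\lesssim\delta^{2.8}\quad\text{on }\mathcal B.\tag{13}$$

**Lemma 4.** *Let $\delta^3\le\theta\le\frac14$. Suppose that $q$ has Lipschitz constant $O(1)$ on $\mathcal B$, and that $\gamma/2\le q\le2\gamma$ and $|\mu-q|\le\theta\gamma$ on $\mathcal B$. Then*
$$\Delta(S)\le\Delta(q1_{\mathcal B})+O\big(\theta\log(1/\delta)+\Gamma+\delta^{2+a/2}\big).$$

*Proof.* Put $r=\mu-(1-4\theta)q$, so that $\theta\gamma\le r\le9\theta\gamma$ on $\mathcal B$. Then
$$p=(1-4\theta)q1_{\mathcal B}+(p-\mu)+\mu1_{\mathcal B^c}+r1_{\mathcal B}.$$
All four pieces are nonnegative. We bound the last three.

*The truncated mass.* The function $p-\mu$ is the sum over $i$ of the images of
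$$\tilde p_1\otimes\dots\otimes\tilde p_{i-1}\otimes(p_i-\tilde p_i)\otimes p_{i+1}\otimes\dots\otimes p_m .$$
Each $\tilde p_j$ is at most $p_j$ and has mass at least $\frac12$. So, after normalization, every factor other than the $i$th has bounded second moment and bounded divergence from $\gamma$. Apply Lemma 1(a), with two of these factors in the roles of $Z_1,Z_2$. By (11), $\Delta(p-\mu)\lesssim\Gamma+\delta^{2+a/2}$.

*Outside the square.* We have $\mu\le\delta^{-0.1}\gamma$. By (8) and Cauchy–Schwarz, $\int_{\mathcal B^c}(1+|z|^2)\mu\lesssim\delta^{3.9}$. The set $\mathcal B^c$ is a disjoint union of two product sets. Lemma 1(b), applied to the normalized $\tilde p_i$ with $M=2\delta^{-a}$, gives $\Delta(\mu1_{\mathcal B^c})\lesssim\delta^3$.

*Inside the square.* For $I\ne[m]$, the function $\gamma L_I$ is the convolution of a signed measure of variation $O(1)$ with a Gaussian density of covariance at least $K/(2m)$. It therefore has Lipschitz constant $O(1)$.

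The remaining term $f=\gamma L_{[m]}$ has Fourier transform $\prod_i\widehat{f_i\gamma}(\tau_it)$. Bound two factors in $L^2(dt)$ by Plancherel's theorem, and the others uniformly by $\|f_i\|_1\lesssim\delta$. The product has $L^1$ norm $O(\delta^{m-2-2a})$. Since $m\ge\Lambda+7$, Lemma 2(b) applies to $f$ with $\nu_0=\delta^{\Lambda+4}$. Write
$$r=(r-f-2\nu_0)+(2\nu_0+f).$$
The first term has Lipschitz constant $O(1)$. It is at most $9\theta\gamma$, and by (8) it is at least $\theta\gamma-3\nu_0\ge0$. Apply Lemma 2(a) to it with $j=\lceil4\log_2(1/\delta)\rceil$. Together with Lemma 2(b), this gives $\Delta(r1_{\mathcal B})\lesssim\theta\log(1/\delta)$. ∎

### D. Upper bound on Wyner's common information

**Lemma 5.** *Let $\rho>0$. Let $A(v,x)$ and $B(v,y)$ be entire functions with*
$$\|A\|_{(b_0)}+\|B\|_{(b_0)}\le M\delta,\qquad P(A+B)=L,\qquad\mathbb E[B\eta\,|\,V]=0,$$
*where functions inside expectations are evaluated at $(V,G)$. Then, for small $\delta$,*
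$$\Delta(S)\le\tfrac12\mathbb E\operatorname{Var}(A+B\,|\,V)+O(\Gamma+\delta^{2+a/2}).$$
*The threshold for $\delta$ and the implied constant depend only on $\rho$ and $M$.*

*Proof.* Put $A'=-TP(AB)$, which is a function of $(v,x)$. By Lemma 3(b), $\|A'\|_{(2\chi^2b_0)}\lesssim\delta^2$. Let
$$F=(1+A+A')(1+B).$$
For each $v$, this is a function of $x$ times a function of $y$. Since $PA'=-P(AB)$,
$$PF=1+L+P(A'B),\qquad\|P(A'B)\|_{(b_1)}\lesssim\delta^3,\qquad\|P(F^2)\|_{(b_1)}\lesssim1.\tag{14}$$

Let $\Omega=[-2R,2R]\times\mathcal B$. By (9) and Cauchy's estimates, both factors of $F$ are positive and bounded on $\Omega$, with bounded gradients. For $z=(x,y)\in\mathcal B$, define
$$q(z)=\gamma(z)\,\mathbb E\big[F1_{|V|\le2R}\mid G=z\big]=\int_{-2R}^{2R}p_V(v)\varphi(x-v)\varphi(y-v)F(v,x,y)\,dv.$$
The second expression shows that $q$ has Lipschitz constant $O(1)$. For $z\in\mathcal B$ we have $|\lambda(x+y)|\le R$, so
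$$\mathbb P(|V|>2R\mid G=z)\le2e^{-R^2}\le2\delta^{16}.$$
By (9), (14) and Cauchy–Schwarz, $|q/\gamma-1-L|\lesssim\delta^{2.9}$ on $\mathcal B$. Also $|L|\lesssim\delta^{0.9}$ there. In view of (13), Lemma 4 applies with $\theta=\delta^{5/2}$.

It remains to bound $\Delta(q1_{\mathcal B})$. Put $\Psi=F1_\Omega$ and $\bar\Psi=\mathbb E[\Psi|V]$. Under the measure $\Psi\,d\mathbb P$, the pair $G$ has density $q1_{\mathcal B}$, and its coordinates are independent given $V$. By (5),
$$\Delta(q1_{\mathcal B})\le\mathbb E\psi(\Psi)-\mathbb E\psi(\bar\Psi)-\mathbb E[\Psi\xi\eta].\tag{15}$$
We have $\mathbb P(\Omega^c)\lesssim\delta^8$ and $\|F\|_{12}\lesssim1$. Hence
$$\|\Psi-1-A-B\|_3\lesssim\delta^2,\qquad\|A+B\|_3\lesssim\delta .$$
Since $|\psi(1+x)-x^2/2|\lesssim|x|^3$ for $x\ge-1$,
$$\mathbb E\psi(\Psi)-\mathbb E\psi(\bar\Psi)=\tfrac12\mathbb E\operatorname{Var}(A+B\,|\,V)+O(\delta^3).$$
Finally, $\mathbb E[F\xi\eta|V]$ factors, and one factor is $\mathbb E[(1+B)\eta|V]=0$. Thus $|\mathbb E[\Psi\xi\eta]|=|\mathbb E[F\xi\eta1_{\Omega^c}]|\lesssim\delta^4$. Substituting into (15) proves the lemma. ∎

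For $\rho>0$ and every balanced sum of $m$ pairs as above, we now have
$$\Delta(S)\lesssim\delta^2.\tag{16}$$
Indeed, for small $\delta>0$ use Lemma 5 with $A=TL$ and $B=0$, as permitted by (12). For $\delta$ bounded away from zero, use Lemma 1(a). For $\delta=0$, the pair $S$ is Gaussian and $\Delta(S)=0$.

*Proof of Theorem 1.* Assume that $\bar D=\sum\tau_i^2D(Z_i)$ is finite, and take $\tau_\rho^2=1/(2m)$. Cut the sum at the first indices where the partial sums of $\tau_i^2$ reach $1/m,2/m,\dots,1$. After normalizing each block, $S$ is a balanced sum of $m$ pairs. By (4), the blocks satisfy $\delta^2\le2m\bar D$, and also $D(S)\le\bar D$. The theorem follows from (7), (16) and $\Delta\ge0$. ∎

*Proof of Theorem 2.* For $n\ge m$, split $S_n$ into $m$ blocks of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. The weights are balanced, and Theorem 4 gives $\delta\to0$ and $D(S_n)\to0$. By (7), it suffices to show that $\Delta(S_n)\to0$.

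For $\rho>0$ this is (16). For $\rho=0$ and $\delta>0$, the bounds (9), (12) and (13) allow us to use Lemma 4 with $q=\gamma$ and $\theta=\delta^{1/2}$. Here $\gamma1_{\mathcal B}$ is a product of two truncated standard normal densities, whose cost tends to zero as $R\to\infty$. ∎

## VI. Proof of Theorem 3

### A. Preliminary

We keep the scaling of Section V. It multiplies $\kappa$ by $(1-\rho)^{-k/2}$, so $Q$ is given by (2) and (3) with the rescaled $\kappa$ and the weights
$$\omega_j=j!\,(k-j)!\,s^{j-k}.$$
Fix the minimizer $(a_j,b_j)$ and put $\epsilon=n^{-(k-2)/2}$. By (7) and Theorem 4, we must show that $\Delta(S_n)/\epsilon^2\to Q$. Constants may now depend on the law of $Z$.

Define the polynomial $H$ by $H\gamma=\kappa(-\nabla)\gamma$. Then
$$\mathbb E[H(G)e^{t\cdot G}]=\kappa(t)e^{t^TKt/2},\qquad\|H\|_2^2=2J.\tag{17}$$
The second identity holds because $H=\sum_jc_j\mathrm{He}_j\otimes\mathrm{He}_{k-j}$ in whitened coordinates. For each fixed $t$, Taylor expansion of the characteristic function gives
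$$\mathbb Ee^{it\cdot S_n}=\mathbb E\big[(1+\epsilon H(G))e^{it\cdot G}\big]+o(\epsilon).\tag{18}$$

**Lemma 6.** *Let $u\gamma$ be the density of $S_n$. Then $\int_{u>2}\psi(u)\gamma=o(\epsilon^2)$, and $\epsilon^{-1}(u-1)1_{u\le2}\to H$ in $L^2(\gamma)$.*

*Proof.* Put $w_n=\epsilon^{-1}\operatorname{sgn}(u-1)\sqrt{2\psi(u)}$. Theorem 4 gives $\|w_n\|_2\to\|H\|_2$. For all $u\ge0$,
$$\big|u-1-\operatorname{sgn}(u-1)\sqrt{2\psi(u)}\big|\lesssim\psi(u),$$
so $\|\epsilon^{-1}(u-1)-w_n\|_1=O(\epsilon)$. The functions $e^{it\cdot z}$ span a dense subspace of $L^2(\gamma)$. Hence (18) shows that $w_n\to H$ weakly. As the norms converge, the convergence is strong.

The Gaussian measure of $\{u>2\}$ tends to zero, so $\int_{u>2}w_n^2\gamma\to0$. This is the first claim. The functions in the second claim converge to $H$ in measure and are $O(|w_n|)$, so they converge in $L^2$. ∎

We write $h_l(v)=s^{-l/2}\mathrm{He}_l(v/\sqrt s)$. These polynomials satisfy
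$$\mathbb E[h_l(V)e^{tV}]=t^le^{st^2/2},\qquad\mathbb Eh_l(V)^2=l!\,s^{-l},\qquad\mathbb E(v+iV)^l=s^lh_l(v).\tag{19}$$

### B. Upper Bound

Use the blocks from the proof of Theorem 2, with sizes $n_i$. Put $\epsilon_i=n_i^{-(k-2)/2}=\epsilon\tau_i^{2-k}$. Since $J>0$, the quantity $\delta$ has the same order as $\epsilon$. Lemma 6 and (10) give
$$\Gamma=o(\epsilon^2),\qquad\|f_i-\epsilon_iH\|_{3/2}=o(\epsilon).$$
By (17) and the homogeneity of $\kappa$, we have $\mathbb E[H(G_i)\mid\sum_j\tau_jG_j=z]=\tau_i^kH(z)$. Moreover $\sum_i\epsilon_i\tau_i^k=\epsilon$. Lemma 3(a) therefore yields
$$\|L-\epsilon H\|_{(42)}=o(\epsilon).$$
Define
$$A_*=\sum_{j=0}^ka_j\,\mathrm{He}_j(x-v)\,h_{k-j}(v),\qquad B_*=\sum_{j=2}^kb_j\,\mathrm{He}_j(y-v)\,h_{k-j}(v).$$
By (3) and (19), $\mathbb E[(A_*+B_*)e^{t\cdot G}]=\kappa(t)e^{t^TKt/2}$. Hence $P(A_*+B_*)=H$. Orthogonality of the Hermite polynomials gives
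$$\mathbb E[B_*\eta\,|\,V]=0,\qquad\tfrac12\mathbb E\operatorname{Var}(A_*+B_*\,|\,V)=Q.$$
Apply Lemma 5 with $A=\epsilon A_*+T(L-\epsilon H)$ and $B=\epsilon B_*$. Since $\|T(L-\epsilon H)\|_2=o(\epsilon)$, we obtain
$$\Delta(S_n)\le(Q+o(1))\epsilon^2.\tag{20}$$

### C. Lower Bound

Let $\Phi$ be a real polynomial or trigonometric polynomial on $\mathbb R^2$ with $\Phi(v,v)=0$ for all $v$. Put $g(x,y)=\mathbb E\Phi(x+iN_1,y+iN_2)$. The mean value property gives $\mathbb Eg(u_1+N_1,u_2+N_2)=\Phi(u)$. In particular $\mathbb Eg(G)=0$. Define
$$\begin{aligned}g_0(u)&=\Phi(u)/(u_1-u_2),\\ g_1(u,x)&=\mathbb Eg(u_1+x,u_2+N)-\Phi(u)-x\,\partial_1\Phi(u),\\ g_2(u,y)&=\mathbb Eg(u_1+N,u_2+y)-\Phi(u)-y\,\partial_2\Phi(u).\end{aligned}$$
Here $g_0$ extends continuously to the diagonal, where it equals $\partial_1\Phi$. With $U_*=(V,V)$, put
$$\Sigma(\Phi)=\mathbb E\big[g_0(U_*)^2+g_1(U_*,N_1)^2+g_2(U_*,N_2)^2\big].$$
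Expanding $g_1$ and $g_2$ in Hermite polynomials of their last argument gives
$$\Sigma(\Phi)=\sum_{j\ge1}\frac{\mathbb E[\partial_1^j\Phi(U_*)^2]}{j!}+\sum_{j\ge2}\frac{\mathbb E[\partial_2^j\Phi(U_*)^2]}{j!}.\tag{21}$$

**Lemma 7.** *For every such $\Phi$,*
$$\big(\mathbb E[H(G)g(G)]\big)^2\le2\,\Sigma(\Phi)\,\liminf_{n\to\infty}\frac{\Delta(S_n)}{\epsilon^2}.$$

*Proof.* First let $\Phi$ be a trigonometric polynomial. Then so is $g$. The function $g_0$ is bounded, and $|g_j(u,x)|=O(1+|x|)$ for $j=1,2$.

Choose an auxiliary variable $W$ for $S_n$ with cost $d\le\Delta(S_n)+\epsilon^3$. By (20), $d=O(\epsilon^2)$. Let $U=\mathbb E[S_n|W]$ and $(\xi_1,\xi_2)=S_n-U$. Let $\alpha_1,\alpha_2$ be the conditional densities of $\xi_1,\xi_2$ given $W$. By (6),
$$d=d_0+d_1+d_2,\qquad d_0=\tfrac12\mathbb E(U_1-U_2)^2,\qquad d_j=\mathbb ED(\alpha_j\|\varphi).$$
Expand $\alpha_1\otimes\alpha_2$ around $\varphi\otimes\varphi$, and use $\mathbb E[\xi_j|W]=0$. This gives
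$$\mathbb Eg(S_n)=\mathbb E[(U_1-U_2)g_0(U)]+\sum_{j=1}^2\mathbb Eg_j(U,\xi_j)+\mathcal E,\tag{22}$$
where, by Pinsker's inequality,
$$|\mathcal E|\le\sup|g|\cdot\mathbb E\Big[\int|\alpha_1-\varphi|\int|\alpha_2-\varphi|\Big]\le d\,\sup|g|=O(\epsilon^2).$$

We have $\int g_j(u,x)\varphi(x)\,dx=0$. The elementary inequality $\psi(u)\ge\frac{3(u-1)^2}{2(u+2)}$ and Cauchy–Schwarz therefore give
$$\big(\mathbb Eg_j(U,\xi_j)\big)^2\le2d_j\Big(\tfrac13\mathbb Eg_j(U,\xi_j)^2+\tfrac23\mathbb Eg_j(U,N_j)^2\Big).\tag{23}$$

Since $d\to0$, the total variation distance between $(U,\xi_1,\xi_2)$ and $(U,N_1,N_2)$ tends to zero. Thus $U+(N_1,N_2)$ converges in law to $G$. Dividing characteristic functions shows that $U$ converges in law to $U_*$. The fourth moments of $S_n$, and hence of $\xi_j$, are bounded. So both expectations on the right of (23) converge to $\mathbb Eg_j(U_*,N_j)^2$. Also $\mathbb Eg_0(U)^2\to\mathbb Eg_0(U_*)^2$. Applying Cauchy–Schwarz in (22), we get
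$$|\mathbb Eg(S_n)|\le\sqrt{2d\,(\Sigma(\Phi)+o(1))}+O(\epsilon^2).$$
By (18), $\mathbb Eg(S_n)=\epsilon\,\mathbb E[H(G)g(G)]+o(\epsilon)$. This proves the lemma for trigonometric polynomials.

If $\Phi$ is a polynomial, apply this case to $\Phi_t(u)=\Phi(\sin(tu_1)/t,\sin(tu_2)/t)$, which also vanishes on the diagonal. As $t\to0$, these functions converge to $\Phi$ locally uniformly on $\mathbb C^2$. For $0<t\le1$ they share a bound $ce^{c|u|}$, and so do their gradients. Both sides of the asserted inequality converge by dominated convergence. ∎

It remains to choose $\Phi$. Every linear functional on forms of degree $k$ can be written as $f\mapsto f(\nabla)\Phi_0$ for a form $\Phi_0$ of degree $k$. The Lagrange multiplier of the problem (2)–(3) therefore provides a form $\Phi_0$ with $(\partial_1+\partial_2)^k\Phi_0=0$ and
$$\partial_1^j(\partial_1+\partial_2)^{k-j}\Phi_0=\omega_ja_j\ \ (1\le j\le k),\qquad\partial_2^j(\partial_1+\partial_2)^{k-j}\Phi_0=\omega_jb_j\ \ (2\le j\le k).$$
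Put $\Phi(u)=\mathbb E\Phi_0(u_1+iV,u_2+iV)$. By homogeneity and (19), $\Phi(v,v)=0$, and in the same ranges of $j$,
$$\partial_1^j\Phi(v,v)=j!\,a_jh_{k-j}(v),\qquad\partial_2^j\Phi(v,v)=j!\,b_jh_{k-j}(v).$$
Hence (21) gives $\Sigma(\Phi)=2Q$. The polynomial $g-\Phi_0$ has degree less than $k$. Integration by parts and (3) therefore give
$$\mathbb E[H(G)g(G)]=\mathbb E[\kappa(\nabla)g(G)]=\kappa(\nabla)\Phi_0=2Q.$$
Lemma 7 now yields $\liminf\Delta(S_n)/\epsilon^2\ge Q$ when $Q>0$, and this inequality is trivial when $Q=0$. Together with (20), this proves Theorem 3. ∎

## VII. Vector Wyner's Common Information

Common information is additive over independent pairs [12]. So if each summand consists of finitely many independent pairs, Theorems 1–3 apply to each pair under their respective assumptions, and the results add. We have not treated vectors with general dependence between their coordinates.

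Even for scalars, we do not know how few summands suffice in Theorem 1. One is not enough, by Remark 1. Two summands with finite $D$ already make the common information finite, by Lemma 1.

## Appendix: Infinite Common Information Near the Gaussian

We prove Remark 1 using the standard discrepancy bound for Hadamard matrices, known as Lindsey's lemma; see [13]. Here $\gamma$ is the $\mathcal N(0,K_\rho)$ density.

For $j\ge1$, divide $I_j=[2^{-j},2^{1-j})$ into $n_j=2^{8^j}$ equal intervals. Let $e_l$ take the values $1,-1,-1,1$ on the four quarters of the $l$th interval, and vanish elsewhere. It is orthogonal to $1$ and to $x$. With a Hadamard matrix $(M_{ll'})$ of order $n_j$, put
$$\sigma_j(x,y)=\sum_{l,l'}M_{ll'}\,e_l(x)\,e_{l'}(y).$$
This kernel takes the values $\pm1$ on $I_j^2$, and its operator norm on $L^2(\mathbb R)$ is at most $n_j^{-1/2}$. Define
$$p=\gamma+t\sum_j\sigma_j,\qquad t=\varepsilon\min_{[0,1]^2}\gamma .$$
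Then $|p/\gamma-1|\le\varepsilon$, and $p$ has the same marginals and covariance as $\gamma$.

Consider any pair with Gaussian marginals and finite common information. Choose $W$ with $X-W-Y$ and $I(X,Y;W)<\infty$, and let $\alpha_W,\beta_W$ be the conditional densities. The marginal densities are at most 1, and the negative part of an information density has mean at most 1. Hence
$$c:=\mathbb E\log^+\alpha_W(X)+\mathbb E\log^+\beta_W(Y)\le I(X;W)+I(Y;W)+2<\infty.$$
Restrict each conditional density to the set where it is at most $n_j^{1/4}$. Each restriction has $L^2(\mathbb R)$ norm at most $n_j^{1/8}$. By Markov's inequality, the discarded event has probability at most $4c/\log n_j$. Therefore
$$|\mathbb E\sigma_j(X,Y)|\le n_j^{-1/4}+\frac{4c}{\log n_j}=O(8^{-j}).$$
This bound holds for $\gamma$. If $p$ had finite common information, it would hold for $p$ as well, contradicting $\int\sigma_j(p-\gamma)=t\,4^{-j}$. ∎

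## References

[1] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, pp. 163–179, 1975.

[2] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," arXiv:2211.01788, 2022.

[3] G. Xu, W. Liu, and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, pp. 754–768, 2016.

[4] P. Yang and B. Chen, "Wyner's common information in Gaussian channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014, pp. 3112–3116.

[5] E. Sula and M. Gastpar, "Lower bound on Wyner's common information," arXiv:2102.08157, 2021.

[6] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," arXiv:1601.05875, 2016.

[7] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

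[8] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, no. 1, pp. 336–342, 1986.

[9] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, no. 4, pp. 2479–2512, 2013.

[10] H. S. Witsenhausen, "Values and bounds for the common information of two discrete random variables," *SIAM J. Appl. Math.*, vol. 31, no. 2, pp. 313–333, 1976.

[11] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, pp. 1501–1518, 1991.

[12] E. Sula and M. Gastpar, "On Wyner's common information in the Gaussian case," arXiv:1912.07083, 2019.

[13] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, pp. 230–261, 1988.
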